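\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\Reg}{\textnormal{\textsc{Regular}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\Clear}{\mathsf{Clear}}
\newcommand{\Copy}{\mathsf{Copy}}

\begin{document}

\title{Two Bits per State: Limits of Pure Dynamic Programs and Linear Formulations for Minimum-Weight Regular Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for \Reg\ Explanations}
\institute{}
\maketitle

\begin{abstract}
A lazy clause generation solver needs a reason for each value that a \Reg\ propagator deletes.
Zhu and Yang find a reason of minimum weight by visiting $4^q$ pairs of state sets at each of $n$ positions, where $q$ is the number of automaton states.
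We determine how far the base 4 can be lowered in two models that take the weights as input and must be exact: pure dynamic programs, which use only minimum and addition, and linear formulations.
For $n\ge6$, some instances with $O(q^2)$ letters force $\Omega(n4^q)$ comparisons on every pure dynamic program, which matches their algorithm up to a constant factor.
Linear formulations can need $4^{q-o(q)}$ inequalities at $n=6$ with $q^{2+o(1)}$ letters.
We also find the optimal base at every shorter length.
It first reaches 4 at length four for pure dynamic programs and at length six for linear formulations.
For unrestricted length and alphabets of at least six but $o(q)$ letters, it is 2 in both models.
These bounds use no complexity assumption.
\end{abstract}

\section{Introduction}

A lazy clause generation (LCG) solver turns propagation steps into clauses and learns from them \cite{ohrimenko}.
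Each deleted value needs an explanation, and a propagator often has many to choose from.
The cost of finding the best one limits how much of this freedom a solver can use.

Zhu and Yang \cite{zhu} study this choice for the \Reg\ constraint, with explanations made of literals $(X_i\neq v)$.
They identify explanations with label cuts and prove NP-completeness at sequence length four.
They also give an exact $O((U+n)4^q)$ dynamic program for $q$ states, $n$ positions, and $U$ removed values.
Its table has only $2^q$ entries per position.
The second factor $2^q$ comes from trying all pairs of entries at adjacent positions.
They leave meet-in-the-middle methods, symmetry breaking, and dominance pruning as possible refinements.
This paper asks whether the second factor can be removed.

One letter can constrain both the states before a position and the states after it.
The weights at that position can therefore express a dense objective on nearly $2q$ bits.
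We prove that every pure dynamic program then needs $\Omega(n4^q)$ comparisons for $n\ge6$, and that every linear formulation needs $4^{q-o(q)}$ inequalities on a related instance.
Shorter sequences and smaller alphabets do allow savings, and Table~\ref{tab:bases} gives their exact extent in the cases listed.
For pure dynamic programs, alphabets of size linear in $q$ already force bases arbitrarily close to 4.

\begin{table}[t]
\centering
\caption{Optimal bases, with $\sigma$ the alphabet size. An entry $c$ means that size $c^{q+o(q)}\operatorname{poly}(n,\sigma)$ always suffices, and that size $c^{q-o(q)}$ is necessary for some instances with $n$ and $\sigma$ polynomial in $q$. The first four columns leave $\sigma$ unrestricted; the last leaves $n$ unrestricted.}
\label{tab:bases}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccccc}
\toprule
Model & $n\le2$ & $n=3$ & $n=4,5$ & $n\ge6$ & $6\le\sigma=o(q)$\\
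\midrule
Pure dynamic program & 1 & 2 & 4 & 4 & 2\\
Linear formulation & 1 & 1 & 2 & 4 & 2\\
\bottomrule
\end{tabular}
\end{table}

Both models allow unlimited preprocessing of the automaton and the domains, but must be exact for all positive weights.
They cover any reordering, merging, or pruning of the recurrence that is decided before the weights are known.
They do not cover approximation, pruning that inspects the weights, or methods specific to unit weights.
For unrestricted algorithms and unit weights we prove only a reduction from Max-$r$-SAT.
All results concern the worst case, and we report no experiments.

\section{Background and Related Work}

\paragraph{Explanations for automata.}
Pesant introduced \Reg\ and its filtering algorithm \cite{pesant}.
Gange et al.\ compute inclusion-minimal explanations for MDD propagators \cite{gange}, and Cuartas Granada et al.\ explain the decision of an automaton on a given word \cite{cuartas}.
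The closest work is that of Zhu and Yang \cite{zhu}, whose problem we adopt.
We know of no earlier lower bound on the base of its dependence on $q$.

\paragraph{Label cuts.}
General label $s$--$t$ cut is hard to approximate \cite{zhang2011}, and it is W[2]-hard in the solution size on graphs of bounded pathwidth \cite{fellows}.
Zhang and Tang prove large integrality gaps for two particular relaxations \cite{zhangtang}.
Our bounds apply to every exact formulation, and they hold although each label is confined to one layer.

\paragraph{Pure dynamic programs.}
Lower bounds for $(\min,+)$ circuits go back to Jerrum and Snir \cite{jerrum}; Jukna develops these circuits as a model of dynamic programming \cite{jukna}.
We use their method of restricting to optimal solutions, together with the exchange arguments of Schnorr \cite{schnorr} and of Gashkov and Sergeev \cite{gashkov}.
Our instances of length three and four are vertex cover problems on expanding graphs, which Bova et al.\ used against DNNF circuits \cite{bova}.

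\paragraph{Linear formulations.}
The rectangle method is due to Yannakakis \cite{yannakakis}.
Fiorini et al.\ applied it to the correlation polytope through unique disjointness \cite{fiorini}, and Kaibel and Weltge obtained the bound $1.5^m$ for $m$ bits by a short induction \cite{kaibel}.
Applied to $2q$ bits, that bound would give base $2.25$.
Lemma~\ref{lem:rect} adapts their induction to larger domains.
We store the values of these domains as half-size subsets of small blocks, as Cygan et al.\ do for Hitting Set \cite{cygan}.
The step specific to \Reg\ is to fit nearly $2q$ independent bits into a deterministic automaton with $q$ states at the shortest possible length.

\section{Models and Upper Bounds}

An \emph{instance} has a DFA $(Q,\Sigma,\delta,q_0,F)$ with partial $\delta$, domains $\emptyset\neq D_i\subseteq D_i^0\subseteq\Sigma$ for $i\in[n]=\{1,\ldots,n\}$, and a target deletion $(X_k\neq a)$.
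Put $q=|Q|$ and $\sigma=|\Sigma|$.
The \emph{labels} are
\[
\calL=\{(i,v): i\neq k,\ v\in D_i^0\setminus D_i\}.
\]
A \emph{candidate} is a word in $D_1^0\times\cdots\times D_n^0$ whose $k$th letter is $a$.
A set $E\subseteq\calL$ is an \emph{explanation} if every accepted candidate uses a label in $E$.
Labels outside $E$ are \emph{kept}, and \emph{minimal} means inclusion-minimal.
We assume that $\calL$ is an explanation and write $\opt(w)$ for the least weight of an explanation under weights $w$.

\begin{definition}[Pure dynamic program]
A pure dynamic program for an instance is a circuit that outputs $\opt(w)$ for all positive $w$.
Its inputs are label weights or real constants, and each gate takes the minimum or the sum of two arguments.
Its size is its number of nodes, and its comparisons are its minimum gates.
\end{definition}

\begin{definition}[Linear formulation]
A linear formulation for an instance is a polyhedron $\calZ$ with an affine map $\pi:\calZ\to\mathbb{R}^{\calL}$ such that $\min_{\zeta\in\calZ}w\cdot\pi(\zeta)=\opt(w)$ for all positive $w$.
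Its size is the number of inequalities describing $\calZ$.
Equations and variables are not counted.
\end{definition}

Replacing $w$ by $\theta w$, dividing the output by $\theta$, and letting $\theta\to\infty$ shows that all constants in a pure dynamic program can be set to zero.
We assume this from now on.
A \emph{parse tree} is obtained by unfolding the circuit from its output and retaining both arguments of each sum and one argument of each minimum.
Its \emph{vector} counts the leaves carrying each label.
The circuit outputs the minimum of $w\cdot v$ over these vectors $v$.
Subtrees at two occurrences of the same node can be substituted for each other.

Let $\chi_E$ be the incidence vector of $E$, and put
\[
P=\operatorname{conv}\{\chi_E: E\text{ is an explanation}\}+\mathbb{R}_{\ge0}^{\calL}.
\]

\begin{lemma}
\label{lem:vectors}
Let $V$ be the set of parse tree vectors of a pure dynamic program, or the set $\pi(\calZ)$ of a linear formulation.
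Then $V\subseteq P$, and $\chi_E\in V$ for every minimal explanation $E$.
In particular, both models are also exact for nonnegative weights.
\end{lemma}

\begin{proof}
A point $v\notin P$ satisfies $w\cdot v<\opt(w)$ for some nonnegative $w$, and by continuity for some positive $w$.
Hence $v\notin V$.
For minimal $E$, give weight $1$ to the labels in $E$ and weight $|E|+1$ to the others.
Then $\chi_E$ is the unique minimizer over $P$, so it lies in $V$.
\qed
\end{proof}

The next lemma is the flow construction of Martin et al.\ \cite{martin}.

\begin{lemma}
\label{lem:flow}
A pure dynamic program with $c$ comparisons yields a linear formulation of size at most $2c$.
\end{lemma}

\begin{proof}
Give each wire a flow variable.
The load of a node is the total flow on its outgoing wires, plus one at the output.
Both wires entering a sum gate must carry its load.
The two wires entering a minimum gate must be nonnegative and add up to its load.
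Let $\pi$ list the total load on the inputs of each label.
All loads are nonnegative.
At each gate, the flow-weighted sum of the arguments is at least the load times the gate's value, with equality if every minimum gate routes its load to a smallest argument.
Summing over the gates shows that the minimum of $w\cdot\pi$ is the output value.
\qed
\end{proof}

\begin{theorem}[Upper bounds]
\label{thm:upper}
Every instance has
\begin{enumerate}
\item a pure dynamic program with at most $n4^q$ comparisons and size $O(n\sigma4^q)$;
\item a pure dynamic program of size $O(n2^{q+\sigma})$;
\item a pure dynamic program of size $O(\sigma)$ if $n\le2$, and $O(\sigma2^q)$ if $n=3$;
\item a linear formulation of size $O(\sigma^2)$ if $n\le3$, and $O(\sigma^22^q)$ if $n\le5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is Algorithm~1 of \cite{zhu}, whose feasibility checks do not depend on the weights.
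For item 2, use the same table of reachable state sets, but enumerate the kept letters at each position.
They determine the next reachable set.

If $n\le2$, each accepted candidate has exactly one label, so $\opt(w)$ is a single sum.
If $n=3$, it has at most two labels, at different positions.
The explanations are then the vertex covers of a bipartite graph that contain certain forced vertices.
By total unimodularity, their convex hull is described by $O(\sigma^2)$ inequalities.

For the remaining bounds, split each candidate after a fixed position.
Given $S\subseteq Q$, call a prefix \emph{offending} if it leads from $q_0$ to a state outside $S$.
Call a suffix offending if it leads from a state in $S$ to $F$.
A set $E$ is an explanation if and only if, for some $S$, it contains a label of every offending prefix and suffix.
Indeed, every accepted candidate has an offending part, and for an explanation we can take the set $S$ reached by the prefixes avoiding $E$.
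Discard each $S$ with an offending part that has no label.

For $n=3$, split so that each side has at most one position other than $k$.
Each $S$ then forces a fixed set of labels, and $\opt(w)$ is a minimum of at most $2^q$ sums.
For $n\le5$, leave at most two such positions on each side.
Each $S$ then gives a bipartite vertex cover polytope with $O(\sigma^2)$ inequalities.
The convex hull of nonempty polytopes with $r_1,r_2,\ldots$ inequalities is a projection of a polyhedron with $\sum_j(r_j+1)$ inequalities \cite{balas}, which completes the proof.
\qed
\end{proof}

\section{Explanations as Violated Tests}

Our constructions are easier to state in terms of Boolean vectors $x^1,\ldots,x^{n-2}\in\{0,1\}^N$.
These vectors will record which states are reachable.

\begin{definition}[Test]
Fix $\rho\ge1$.
A test at level $i\in[n-1]$ is a conjunction of implications.
Each premise is a bit of $x^{i-1}$ or the constant $1$, and each conclusion is a bit of $x^i$ or the constant $0$.
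There are no vectors $x^0$ and $x^{n-1}$.
Within a test, each bit is a premise at most once.
The constant $1$ is a premise at most $\rho$ times, and at most once at level~1.
\end{definition}

We write $x$ for $1\to x$ and $\bar x$ for $x\to0$.
These are the \emph{unit tests} of the bit $x$.

\begin{lemma}[Test equivalence]
\label{lem:tests}
For every family of tests there is an instance of length $n$ with $N+\rho+1$ states whose labels are the tests, such that $E$ is an explanation if and only if the tests outside $E$ have a common satisfying assignment.
The alphabet has one letter per test and $\rho$ further letters.
\end{lemma}

\begin{proof}
Use the states $1,\ldots,N$, sources $s_1,\ldots,s_\rho$, and one accepting state $t$.
The initial state is $s_1$.
For $j\in[\rho]$, the letter $e_j$ maps $s_1$ to $s_j$ and fixes $t$.
The letter of a test has one transition per implication, from the premise to the conclusion.
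Here a bit with index $p$ stands for state $p$, the constant $0$ stands for $t$, and successive premises $1$ stand for $s_1,s_2,\ldots$
The automaton is deterministic because the premise states of a test are distinct.
Set $D_1^0=D_1=\{e_1\}$, with target $(X_1\neq e_1)$.
For $i\in[n-1]$, set $D_{i+1}=\{e_1,\ldots,e_\rho\}$ and form $D_{i+1}^0$ by adding the tests of level $i$.

Consider reachability by words avoiding $E$.
Only $s_1$ is reachable after position~1, and all sources are reachable after each later position.
Once reached, $t$ remains reachable.
If $E$ is an explanation, $t$ is therefore never reached.
Setting $x^i_p=1$ exactly when $p$ is reachable after position $i+1$ then satisfies every kept test.
Conversely, let an assignment satisfy the kept tests.
By induction on $i$, every state reachable after position $i+1$ is a source or a state $p$ with $x^i_p=1$.
Thus $t$ is never reached.
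\qed
\end{proof}

Tests at different levels can share a letter if they have the same transitions.
Empty levels and unreachable states let us increase $n$ and $q$ freely.
We ignore bits that occur in no test.

For an assignment $\xi$, let $E(\xi)$ be the set of violated tests, and call its weight the \emph{cost} of $\xi$.
By Lemma~\ref{lem:tests}, the explanations are the supersets of the sets $E(\xi)$.
If both unit tests of every bit are present, then $E(\xi')\subseteq E(\xi)$ forces $\xi'=\xi$.
In that case every $E(\xi)$ is minimal.

The \emph{basic tests} on a sequence of vectors are all unit tests, together with $x\to y$ and $\bar x\wedge y$ for each bit $x$ of one vector and each bit $y$ of the next.
A \emph{chain polynomial} is a linear combination of $1$, single bits, and such products $xy$.

\begin{lemma}
\label{lem:chain}
Up to an additive constant, every chain polynomial is the cost function of some nonnegative weights on the basic tests.
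\end{lemma}

\begin{proof}
The violation indicators of $x\to y$ and $\bar x\wedge y$ are $x-xy$ and $1-y+xy$.
One of them supplies the coefficient of $xy$, according to its sign.
The unit tests have indicators $1-x$ and $x$, and they correct the linear terms.
\qed
\end{proof}

On four vectors we will use the function
\[
\Delta=\sum_{p\in[N]}\bigl((x^1_p-x^2_p)^2+(x^3_p-x^4_p)^2\bigr),
\]
which is a chain polynomial because $x^2=x$ for a bit $x$.
When $\Delta=0$, a product of two bits of $x^2$ equals a product of a bit of $x^1$ and a bit of $x^2$, and likewise for $x^3$ and $x^4$.
The two outer vectors thus let us put coefficients of either sign on all products of the $2N$ middle bits.

\section{Lower Bounds}

\subsection{Pure dynamic programs}

The number of comparisons in the algorithm of Zhu and Yang is optimal up to a constant factor.

\begin{theorem}
\label{thm:dp}
For all $q\ge4$ and $n\ge6$, there is an instance of length $n$ with $q$ states and $O(q^2)$ letters for which every pure dynamic program has at least $\frac12\lfloor(n-1)/5\rfloor\,4^{q-3}$ comparisons.
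\end{theorem}

\begin{proof}
\textbf{Construction.}
Let $N=q-3$ and $\rho=2$.
A \emph{stage} has five levels, four vectors $x^1,\ldots,x^4$, and their basic tests.
Put $z=(\bar x^2,x^3)\in\{0,1\}^{2N}$ and include all tests $z_p\wedge z_{p'}$, $p\neq p'$, at level~3.
Concatenate $K=\lfloor(n-1)/5\rfloor$ stages, leaving the vector between two stages unused.
All stages share the same $O(q^2)$ letters.

First give every test weight one.
Where $\Delta=0$, the resulting cost of a stage agrees with a chain polynomial $\Gamma$.
Add weights for $\Lambda\Delta-\Gamma$ by Lemma~\ref{lem:chain}, with $\Lambda$ large.
Under these positive weights $w^0$, an assignment is optimal exactly when $\Delta=0$ in every stage.
The optimal explanations are thus indexed by tuples $\mathbf z=(z^{(1)},\ldots,z^{(K)})$, with $W=4^N$ choices per stage.
Their incidence vectors have the form $\chi(\mathbf z)=(\psi(z^{(1)}),\ldots,\psi(z^{(K)}))$.

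The coordinates of $\psi(z)$ include all $1-z_p$ and $1-z_pz_{p'}$.
Suppose that $\psi(y)+\psi(y')=\psi(z)+\psi(z')$.
Then $y+y'=z+z'$ and $yy^\top+y'y'^\top=zz^\top+z'z'^\top$.
It follows that $(y-y')(y-y')^\top=(z-z')(z-z')^\top$, so $y-y'=\pm(z-z')$.
Hence
\begin{equation}
\label{eq:sidon}
\psi(y)+\psi(y')=\psi(z)+\psi(z')\quad\Longrightarrow\quad\{y,y'\}=\{z,z'\}.
\end{equation}

\textbf{Exchanging subtrees.}
Call a parse tree \emph{optimal} if its vector is some $\chi(\mathbf z)$.
By Lemma~\ref{lem:vectors}, every $\mathbf z$ has such a tree.
An occurrence of a node $g$ in an optimal tree splits its vector as $u+v$, where $u$ is the vector of the subtree at $g$.
Let $A_g$ and $B_g$ collect all these vectors $u$ and $v$, respectively.
For two splits $u+v$ and $u'+v'$, both $u+v'$ and $u'+v$ are parse tree vectors, and so lie in $P$.
Their $w^0$-weights add up to $2\opt(w^0)$.
Both are therefore integer points in the convex hull of the 0/1 vectors $\chi(\mathbf z)$.
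Thus every vector in $A_g+B_g$ is some $\chi(\mathbf z)$.

Call $g$ \emph{open} for stage $j$ if two vectors $u,u'\in A_g$ differ on that stage.
In that case all vectors of $B_g$ agree on stage $j$.
Otherwise, with $v,v'\in B_g$ differing there, the identity $(u+v)+(u'+v')=(u+v')+(u'+v)$ would contradict \eqref{eq:sidon}.

\textbf{Counting wires.}
Fix a stage $j$.
The output is open, no input is open, and an open sum gate has an open argument.
Every optimal tree therefore uses a wire from a node $f$ that is not open into an open minimum gate $g$.
Call such a wire \emph{critical} for $j$.
The vector of an optimal tree using this wire lies in $A_f+B_g$, and both sets are constant on stage $j$.
The wire thus determines $z^{(j)}$.

A wire that is critical for exactly $r\ge1$ stages occurs in optimal trees of at most $W^{K-r}$ tuples.
It accounts for at most $rW^{K-r}\le W^{K-1}$ of the $KW^K$ pairs $(\mathbf z,j)$.
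There are consequently at least $KW$ critical wires, and each minimum gate receives two wires.
\qed
\end{proof}

At the price of a polynomial factor, the same base holds from length four.

\begin{theorem}
\label{thm:short}
There are instances with $q$ states for which every pure dynamic program has size
\begin{enumerate}
\item $\Omega(2^q/q^3)$, with $n=3$ and $O(q^2)$ letters;
\item $\Omega(4^q/q^3)$, with $n=4$ and $O(q^2)$ letters;
\item at least $(4-\varepsilon)^q$, with $n=4$ and $O_\varepsilon(q)$ letters, for each fixed $\varepsilon\in(0,1)$ and all large $q$.
\end{enumerate}
\end{theorem}

The instances use only unit tests and conjunctions $z_p\wedge z_{p'}$ along the edges of a graph.
The full proof is in Appendix~\ref{app:short}.
These instances are bipartite vertex cover problems and have small linear formulations.
Lower bounds for linear formulations therefore need a different construction.

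\subsection{Linear formulations}

\begin{definition}[Encoding]
Let $m\ge2$.
An instance encodes $[J]^m$ if it has minimal explanations $E_y$, $y\in[J]^m$, with the following property.
For every function $\phi(y)=\sum_{i<j}\phi_{ij}(y_i,y_j)$, there are nonnegative weights under which $E_y$ has minimum weight among all explanations exactly when $y$ minimizes $\phi$.
\end{definition}

\begin{lemma}
\label{lem:rect}
If an instance encodes $[J]^m$, each of its linear formulations has size at least $(J/2)^m-1$.
\end{lemma}

\begin{proof}
For $y\in[J]^m$ and a tuple $Y$ of $m$ subsets of $[J]$, let $\hit(y,Y)=|\{i:y_i\in Y_i\}|$.
Call $(y,Y)$ a \emph{miss} if $\hit(y,Y)=0$.
There are $(J2^{J-1})^m$ misses.
Call a rectangle $A\times B$ of pairs \emph{valid} if none of its pairs has exactly one hit.

\textbf{Size of a valid rectangle.}
We show by induction on $m\ge0$ that a valid rectangle contains at most $2^{Jm}$ misses.
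The case $m=0$ is immediate.
For $m\ge1$ and $R\subseteq[J]$, put
\begin{align*}
A_R&=\{y':(y',b)\in A\text{ for some }b\in R\},\\
B_R&=\{Y':(Y',T)\in B\text{ for some }T\subseteq[J]\setminus R\}.
\end{align*}
The rectangle $A_R\times B_R$ is valid, since the removed coordinate contributes no hit.

Fix a miss $(y',Y')$ on the first $m-1$ coordinates, and let $C=\{b:(y',b)\in A\}$.
By validity, every $T$ with $(Y',T)\in B$ is disjoint from $C$.
Assign to each extension $(b,T)$ of $(y',Y')$ in $A\times B$ the set
\[
R=\{b\}\cup\bigl([J]\setminus(C\cup T)\bigr).
\]
This assignment is injective, because $R\cap C=\{b\}$ and $T=[J]\setminus(C\cup R)$.
Also $(y',Y')\in A_R\times B_R$.
Hence the number of misses in $A\times B$ is at most the total number of misses in the $2^J$ rectangles $A_R\times B_R$, which is at most $2^J\cdot2^{J(m-1)}$.

\textbf{Rectangles from inequalities.}
Take a formulation of size $r$.
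By Lemma~\ref{lem:vectors}, choose $\zeta_y\in\calZ$ with $\pi(\zeta_y)=\chi_{E_y}$.
Let $\mathcal Y$ contain the tuples $Y$ that have exactly one hit with some $y$.
The function $y\mapsto(\hit(y,Y)-1)^2$ is a sum of functions of two coordinates.
For $Y\in\mathcal Y$, its weights therefore define an optimal face $\calZ_Y$ of $\calZ$ that contains $\zeta_y$ exactly when $\hit(y,Y)=1$.

For each inequality, form the rectangle of pairs $(y,Y)$, $Y\in\mathcal Y$, such that the inequality is strict at $\zeta_y$ and tight throughout $\calZ_Y$.
This rectangle is valid.
A point of $\calZ$ lies in a nonempty face if it is tight on all inequalities that are tight throughout that face.
Thus the $r$ rectangles cover all misses with $Y\in\mathcal Y$.
If $(y,Y)$ is a miss and some $Y_i$ is nonempty, moving $y_i$ into $Y_i$ shows that $Y\in\mathcal Y$.
The remaining misses have $Y=(\emptyset,\ldots,\emptyset)$ and form one more valid rectangle.
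Therefore $(r+1)2^{Jm}\ge(J2^{J-1})^m$.
\qed
\end{proof}

\begin{theorem}
\label{thm:lp}
There are instances with $q$ states and $q^{2+o(1)}$ letters for which every linear formulation has size at least $4^{q-o(q)}$ when $n=6$, and at least $2^{q-o(q)}$ when $n=4$.
\end{theorem}

\begin{proof}
\textbf{Parameters.}
For large $q$, put
\[
h=\lceil\log_2\log_2q\rceil,\qquad
\mu=\Bigl\lfloor\frac{q-1}{2h}\Bigr\rfloor-1,\qquad
N=2h\mu,\qquad
J=\binom{2h}{h},
\]
and let $\rho=2h$.
Then $N+\rho+1\le q$, $N\ge q-4h$, and $J\ge4^h/(2h)$.
Hence
\begin{equation}
\label{eq:rate}
(J/2)^\mu\ge2^N(4h)^{-\mu}=2^{q-o(q)}.
\end{equation}
Divide $[N]$ into $\mu$ blocks of size $2h$, and identify the $h$-subsets of each block with $[J]$.

\textbf{Length six.}
Take $x^1,\ldots,x^4$ with their basic tests.
The blocks of $x^2$ and the blocks of $x^3$ form $m=2\mu$ \emph{cells}.
An assignment is \emph{balanced} if $\Delta=0$ and each cell has exactly $h$ ones.
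Balanced assignments correspond to tuples $y\in[J]^m$.
Let $E_y$ be the corresponding set of violated tests, which is a minimal explanation.

For a cell $i$ on a block $B$ and an $h$-subset $b\subseteq B$, define
\[
\tau_{i,b}=\bigwedge_{p\in B\setminus b}\bar x^2_p\quad\text{for a cell of }x^2,
\qquad
\tau_{i,b}=\bigwedge_{p\in b}x^3_p\quad\text{for a cell of }x^3.
\]
On balanced assignments, $\tau_{i,b}$ holds exactly when $y_i=b$.
Besides the basic tests, the instance has the \emph{cell tests} $\tau_{i,b}\wedge\tau_{j,b'}$ at level~3, for all $i<j$ and all $b,b'$.
Each uses the premise $1$ at most $2h$ times and no bit twice.
There are $O(N^2+m^2J^2)=q^{2+o(1)}$ letters.

Given $\phi$, choose a constant $C$ at least as large as every value of every $\phi_{ij}$.
Give $\tau_{i,b}\wedge\tau_{j,b'}$ weight $C-\phi_{ij}(b,b')$.
A balanced assignment satisfies exactly one cell test for each pair of cells.
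The cell tests therefore contribute $\phi(y)$ plus a constant to its cost.
Writing $x(B)=\sum_{p\in B}x_p$, consider the chain polynomial
\begin{align*}
\Pi=(mh^2+1)\Delta&+\sum_B\bigl(x^1(B)-h\bigr)\bigl(x^2(B)-h\bigr)\\
&+\sum_B\bigl(x^3(B)-h\bigr)\bigl(x^4(B)-h\bigr).
\end{align*}
Each of the $m$ products is at least $-h^2$, and each is a square when $\Delta=0$.
Thus $\Pi=0$ on balanced assignments and $\Pi\ge1$ on all others.
By Lemma~\ref{lem:chain}, weight the basic tests to express $\Lambda\Pi$, where $\Lambda$ exceeds the total weight of the cell tests.
The optimal assignments are now the balanced ones that minimize $\phi$.
The instance encodes $[J]^{2\mu}$, so Lemma~\ref{lem:rect} and \eqref{eq:rate} give the bound $4^{q-o(q)}$.

\textbf{Length four.}
Omit $x^3$ and $x^4$, together with the tests and the terms of $\Delta$ and $\Pi$ that mention them.
The remaining tests lie at levels 1 to 3.
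The same argument shows that this instance encodes $[J]^\mu$.
\qed
\end{proof}

For $\sigma=o(q)$, item 2 of Theorem~\ref{thm:upper} lowers the base to 2.
Six letters already prevent any further decrease.

\begin{theorem}
\label{thm:six}
There are instances with $q$ states, six letters, and length polynomial in $q$ for which every linear formulation and every pure dynamic program has size at least $2^{q-o(q)}$.
\end{theorem}

The automaton writes the cells and then checks pairs of them one at a time.
The full proof is in Appendix~\ref{app:six}.
Theorems~\ref{thm:upper}--\ref{thm:six}, Lemma~\ref{lem:flow}, and padding by empty levels give all entries of Table~\ref{tab:bases}.

\paragraph{Unit weights and unrestricted algorithms.}
The construction of length six also shows what an improvement outside the two models would imply.

\begin{proposition}
\label{prop:sat}
Suppose that, for some $\varepsilon\in(0,1)$, minimum-cardinality explanations at $n=6$ can be found in time $(4-\varepsilon)^q\operatorname{poly}(q,\sigma)$.
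Then there is $\eta>0$ such that, for every fixed $r$, Max-$r$-SAT on $M$ variables can be solved in time $(2-\eta)^M$ times a polynomial in the input size.
\end{proposition}

\begin{proof}
Let $\beta=\lfloor\log_2\binom{2h}{h}\rfloor$.
Since $h/\beta\to1/2$, we can fix $h$, independently of $r$, with $(4-\varepsilon)^{h/\beta}<2$.
Let each cell represent $\beta$ variables through a surjection $[J]\to\{0,1\}^\beta$, and take $\mu=\lceil M/(2\beta)\rceil+r$.
The number of falsified clauses is a sum of functions of $r$ cells.
Repeat the construction of Theorem~\ref{thm:lp} with conjunctions over $r$ cells and $\rho=rh$.
Its optimum is the least number of falsified clauses plus a known constant.
All weights can be taken to be polynomially bounded integers.
Replace each test of weight $j$ by $j$ copies of weight one.
The resulting instance has polynomial size and $hM/\beta+O(rh)$ states.
\qed
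\end{proof}

\section{Conclusion}

For large alphabets and length at least six, exact pure dynamic programs and linear formulations cannot improve on base 4.
The algorithm of Zhu and Yang then uses the optimal number of comparisons among pure dynamic programs, up to a constant factor.
Base 2 is attainable for sublinear alphabets.
Linear formulations also attain it up to length five, which includes the instances in their NP-hardness proof.

Two questions remain.
For linear formulations, we do not know the optimal base when the alphabet size is at least linear but subquadratic in $q$.
For algorithms that inspect the weights, Proposition~\ref{prop:sat} gives only a conditional barrier, and pruning may still be effective on automata from practical models.

\appendix

\section{Full Proof of Theorem~\ref{thm:short}}
\label{app:short}

\begin{proof}
\textbf{Construction.}
Let $H$ be a graph on $[M]$ in which any two disjoint sets of more than $\beta$ vertices are joined by an edge.
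Use the tests $z_p$ and $\bar z_p$ for $p\in[M]$, and $z_p\wedge z_{p'}$ for each edge $pp'$.
For $n=3$, take $z=\bar x^1$, $\rho=1$, and $M=N=q-2$.
For $n=4$, take $z=(\bar x^1,x^2)$, $\rho=2$, and $M=2N=2(q-3)$.
In both cases the edge tests lie at level~2.
We prove that every pure dynamic program has size at least
\begin{equation}
\label{eq:short}
\binom{M}{\lfloor M/2\rfloor}\Big/\Bigl((M+1)^2\sum_{0\le i\le12\beta}\binom{M}{i}\Bigr).
\end{equation}

Identify an assignment with $S=\{p:z_p=1\}$, and consider only sets of size $\lfloor M/2\rfloor$.
Let $\chi^S$ be the incidence vector of the tests that $S$ violates.
By Lemma~\ref{lem:vectors}, fix one parse tree with vector $\chi^S$ for each $S$.

\textbf{Exchanging subtrees.}
Let two occurrences of a node $g$ give splits $\chi^S=u+v$ and $\chi^{S'}=u'+v'$, where $u$ and $u'$ belong to the subtrees.
Both $u+v'$ and $u'+v$ lie in $P$.
Hence neither vanishes on two tests that contradict each other.

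Exactly one of the tests $z_p,\bar z_p$ is counted in $\chi^S$.
Let $I$ be the set of indices $p$ for which it is counted in $u$, and define $I'$ from $u'$ in the same way.
If $p\in I\setminus I'$, then $u'+v$ vanishes on both unit tests, which is impossible.
By symmetry $I=I'$, so this set $I_g$ depends only on $g$.

We claim that no edge joins $p\in(S\setminus S')\cap I_g$ to $p'\in(S\setminus S')\setminus I_g$.
Suppose otherwise, and let $\tau=z_p\wedge z_{p'}$.
Since $S$ satisfies $\tau$, both $u$ and $v$ vanish on $\tau$.
Since $S'$ satisfies $\bar z_p$ and $\bar z_{p'}$, both $u'$ and $v'$ vanish on these two tests.
Moreover, $v$ vanishes on $\bar z_p$ because $p\in I_g$, and $u$ vanishes on $\bar z_{p'}$ because $p'\notin I_g$.
Now $u'+v$ vanishes on $\bar z_p$, which contradicts $\tau$, so $u'_\tau\ge1$.
Likewise $u+v'$ vanishes on $\bar z_{p'}$, so $v'_\tau\ge1$.
This gives $\chi^{S'}_\tau\ge2$, a contradiction.

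\textbf{Classes.}
The \emph{class} $(g,j)$ consists of the sets $S$ whose tree contains $g$ and that satisfy $|S\cap I_g|=j$.
The inner and outer distances of two members are their Hamming distances on $I_g$ and on $[M]\setminus I_g$.
Members have equal sizes on each part, so these distances are $2|(S\setminus S')\cap I_g|$ and $2|(S\setminus S')\setminus I_g|$.
By the claim, one of them is at most $2\beta$.

Fix a representative $R$ of each nonempty class.
Call the class \emph{inner} if all members have inner distance at most $4\beta$ from $R$, and \emph{outer} if the same holds for outer distance.
Every class is inner or outer.
Indeed, suppose that $S'$ has inner distance more than $4\beta$ from $R$.
Its outer distance from $R$ is then at most $2\beta$.
Every member has inner distance more than $2\beta$ from $R$ or from $S'$, and hence outer distance at most $2\beta$ from that set.
By the triangle inequality, the class is outer.

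\textbf{Counting nodes.}
At the output $I_g=[M]$, so its class is outer.
At an input $|I_g|\le1$, so its classes are inner.
Given $S$, descend from the root of its tree as long as the current node has a child at which the class of $S$ is outer.
Let $g$ be the node where the descent stops.
The class of $S$ at $g$ is outer.
If $g$ is an input, this class is also inner.
Otherwise $g$ has one or two children $f$ in the tree, their sets $I_f$ partition $I_g$, and the classes of $S$ there are inner.

In each case, $S$ is within Hamming distance $12\beta$ of a set assembled from at most three representatives.
For a sum gate $g$, this set is determined by the two numbers $|S\cap I_f|$.
For a minimum gate it is determined by the child and one such number, and for an input by one number.
Each node thus gives at most $(M+1)^2$ assembled sets, which proves \eqref{eq:short}.

\textbf{Choosing the graph.}
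For the complete graph we can take $\beta=0$, and \eqref{eq:short} is at least $2^M/(M+1)^3$.
This proves items 1 and 2.

For item 3, fix $\gamma\in(0,1/24)$ and put $\beta=\gamma M$.
Draw $\lceil2M/\gamma^2\rceil$ ordered pairs of vertices independently and uniformly, and use those with distinct entries as edges.
Two fixed disjoint sets of more than $\beta$ vertices remain unjoined with probability at most $(1-\gamma^2)^{2M/\gamma^2}\le e^{-2M}$.
There are at most $3^M<e^{2M}$ pairs of disjoint sets, so a suitable graph with $O(M/\gamma^2)$ edges exists.
The sum in \eqref{eq:short} is at most $2^{H_2(12\gamma)M}$, where $H_2$ is the binary entropy function.
Since $M=2(q-3)$ and $H_2(12\gamma)\to0$ as $\gamma\to0$, a small enough $\gamma$ gives the bound $(4-\varepsilon)^q$ for all large $q$.
\qed
\end{proof}

\section{Full Proof of Theorem~\ref{thm:six}}
\label{app:six}

\begin{proof}
\textbf{Automaton.}
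Take $h,\mu,N,J$ and the blocks from the proof of Theorem~\ref{thm:lp}.
Use the states $[N]\cup\{s,t,f,o\}$, with initial state $s$ and sole accepting state $t$.
There are $N+4\le q$ of them for large $q$.
The six letters are:
\begin{itemize}
\item $\mathsf{id}$, the identity;
\item $\mathsf{rot}$, one cycle through all these states;
\item $\mathsf{swap}$, a transposition of two states that are adjacent on this cycle;
\item $\mathsf{drop}$, the identity except that it is undefined at $f$;
\item $\mathsf{cp}$, with the single transition $s\mapsto o$;
\item $\mathsf{op}$, with the two transitions $s\mapsto o$ and $f\mapsto t$.
\end{itemize}
The first position has domain $\{\mathsf{id}\}$, and the target is $(X_1\neq\mathsf{id})$.

\textbf{Operations.}
Positions with $D_i=D_i^0$ carry no labels and act on the set of reachable states in a fixed way.
Polynomially many positions with domains $\{\mathsf{rot}\}$ and $\{\mathsf{swap}\}$ apply any chosen permutation.
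Conjugating the domain $\{\mathsf{drop}\}$ by a permutation gives $\Clear(p)$, which removes $p$ from the reachable set.
Conjugating $\{\mathsf{id},\mathsf{cp}\}$ gives $\Copy(p,p')$ for $p\neq p'$, which adds $p'$ if $p$ is present.
We never clear $s$ or $t$.

A \emph{probe} is a position with $D_i=\{\mathsf{id}\}$ and $D_i^0=\{\mathsf{id},\mathsf{op}\}$.
It carries one label.
If the label is kept, the probe adds $o$, and it adds $t$ when $f$ is present.
Otherwise it has no effect.

\textbf{Sequence.}
First process the blocks $i\in[\mu]$ in turn.
For each $h$-subset $b$ of block $i$, place a \emph{writing probe} $\langle i,b\rangle$, then $\Copy(o,p)$ for all $p\in b\cup\{f\}$, and then $\Clear(o)$.
After the last subset of the block, apply $\Clear(f)$.

Next process all pairs of blocks $i<j$ and all their $h$-subsets $b,b'$.
Apply $\Copy(p,f)$ for each state $p$ of the two blocks outside $b\cup b'$.
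Place a \emph{reading probe} $\langle i,b,j,b'\rangle$, and then clear $f$ and $o$.
The total length is polynomial in $q$.

\textbf{Encoding.}
During the writing of block $i$, the state $f$ records whether one of its probes has been kept.
After the writing phase, the reachable states in block $i$ form the union of the subsets whose probes were kept.
Distinct $h$-subsets do not contain each other.
Hence $t$ is reached exactly when a kept writing probe $\langle i,b\rangle$ is accompanied by a kept probe, of either kind, that names a different subset for block $i$.

For $y\in[J]^\mu$, let $E_y$ consist of the probes that disagree with $y$.
This is an explanation.
It is minimal because each of its probes conflicts with a kept writing probe.
Given $\phi$, give $\langle i,b,j,b'\rangle$ weight $C-\phi_{ij}(b,b')\ge0$ for a large constant $C$.
Give all writing probes one common weight that exceeds the total weight of the reading probes.
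An optimal explanation then keeps one writing probe in every block, so it contains some $E_y$.
The weight of $E_y$ is $\phi(y)$ plus a constant.
Thus the instance encodes $[J]^\mu$.
Lemma~\ref{lem:rect} and \eqref{eq:rate} give the bound for linear formulations, and Lemma~\ref{lem:flow} transfers it to pure dynamic programs.
\qed
\end{proof}

\end{document}
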